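# Minimax Rates for Treatment Effects Reported along Few Coordinates: Borrowing from Outside the Reporting Window under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional treatment effect is often reported along $k$ covariates after adjustment for $d$ more. We determine its pointwise minimax rate under overlap and bounded outcomes. The model uses anisotropic Hölder classes with known exponents, in which the propensity and the unknown, strictly positive covariate density are at least as smooth as the outcome regressions. The upper and lower bounds agree up to constants, apart from a factor $\log n$ in a boundary case. When all functions have smoothness $s$, the rate is $n^{-s/(2s+k)}+n^{-4s/(4s+d+2k)}$. The oracle rate is then attainable exactly when $d\le 4s+2k$, twice the range allowed by the usual product-rate condition. The estimator measures nuisance bias from pairs of observations that may both lie far outside the reporting window. Further lower bounds show that neither distant observations nor smoothness of the density can be dispensed with. Under undersmoothing and an explicit exponent condition, the same correction gives oracle inference for distributional nearest-neighbor equations with a frozen-score jackknife.

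## 1. Introduction

An analyst who reports a treatment effect by age and income must usually adjust for many other characteristics. Precision then depends on how many observations resemble the reporting profile and on how well the adjustment can be learned. With known nuisance functions, an orthogonal signal could be regressed on the $k$ reporting coordinates. A $\gamma$-smooth effect would then be estimated at the oracle rate $n^{-\gamma/(2\gamma+k)}$.

Juergens (2026) obtains oracle inference for distributional nearest-neighbor (DNN) equations with fitted nuisance functions. Among his conditions, a product of nuisance errors must be small relative to the local standard error. He notes that nuisance training may draw on the whole sample although the final comparison is local. His simulations also show nuisance approximation error surviving both full-sample fitting and cross-fitting. We ask how much of this error can be removed by any method, and what distant observations contribute to its removal.

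We answer both questions for Hölder models with bounded outcomes, overlap and a covariate density bounded away from zero. Smoothness may differ between the $k$ reporting coordinates and the $d$ adjustment coordinates. The exponents are known, and the density and propensity must be at least as smooth as the outcome regressions. Theorem 4.1 gives the minimax rate, up to a factor $\log n$ in a boundary case. If every function has smoothness $s$, the rate is

$$
n^{-s/(2s+k)}+n^{-4s/(4s+d+2k)}. \tag{1.1}
$$

Table 1 shows the resulting limit on the number of adjustment coordinates.

| Setting | Oracle rate | $k=2,\ s=1$ |
|---|---|---|
| Product-rate condition at minimax nuisance rates | covered only if $d\le 2s+k$ | $d\le4$ |
| Responses used only within the oracle bandwidth | impossible unless $d\le 4s$ | $d\le4$ |
| Covariate density only bounded above and below | impossible unless $d\le 4s+k$ | $d\le6$ |
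| Unknown $s$-smooth covariate density | attainable if and only if $d\le 4s+2k$ | $d\le8$ |

*Table 1. Effect, propensity and outcome regressions of smoothness $s$. The last three rows are proved in Section 5.*

The mechanism is a difference of scales. Accuracy $r$ requires a reporting window of radius $r^{1/s}$. The hardest nuisance bias of size $r$ is a product of two errors of size $\sqrt r$. Errors of that size persist over distance $r^{1/(2s)}$, the square root of the reporting radius. Their product can therefore be measured from pairs with similar adjustment covariates throughout a much wider window. Neither member of such a pair needs to carry weight in the local equation.

The upper bound covers a class of affine scores that includes conditional average treatment effects (CATE), residualized slopes and conditional local average treatment effects. Under undersmoothing and an exponent condition, Theorem 4.2 gives normal inference after adding the correction to a DNN or local polynomial equation. A vanishing fraction of the sample is reserved for a pilot fit.

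**Related literature.** Abrevaya, Hsu and Lieli (2015), Semenova and Chernozhukov (2021) and Fan et al. (2022) give sufficient conditions for inference on effects conditional on a subset of the covariates. Newey and Robins (2018) and Kennedy (2023) weaken product-rate requirements by undersmoothing the nuisance fits. For averages over all covariates, Robins et al. (2008, 2009, 2017) develop higher-order estimators and establish the threshold $d\le4s$. Bonvini and Kennedy (2022) localize such estimators for dose-response curves.

The closest result is that of Kennedy, Balakrishnan, Robins and Wasserman (2024). They treat the effect conditional on all covariates, which is the case $d=0$ here. When the design is known well enough, their rate is the larger of the oracle rate and $n^{-1/\{1+k/(2\gamma)+k/(4s)\}}$. Hou and Li (2026) study design smoothness in that problem, and Liu and Neykov (2026) study global losses. Inserting the full nuisance dimension $k+d$ into this formula, with $\gamma=s$, suggests $n^{-4s/(4s+d+3k)}$. The second term of (1.1) is polynomially smaller. The suggested rate reappears as a lower bound when the density is not smooth.

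Several of our tools are established. Estimating Taylor terms by $U$-statistics follows Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Hyperbolic truncation of resolution levels appears in Tchetgen et al. (2008) and Robins et al. (2017), where it controls terms of order three and above. In the local problem we already need it at order two, with kernels that reach outside the reporting window. The lower bounds use random sign perturbations as in Robins et al. (2009), and sparse clusters of design points as in Shen et al. (2020).

Sections 2–4 give the model, the correction and the main theorems. Section 5 derives the thresholds. Appendices A and B contain the proofs.

## 2. Smooth Affine Scores

### 2.1 The coefficient equation

We observe $n$ independent copies of $W=(V,S)$. The covariates $V=(X,Z)\in[0,1]^k\times[0,1]^d$ have density $p$, with $k,d\ge1$, and $S$ is a response vector of fixed dimension. The reporting point $x_0\in(0,1)^k$ is fixed. Write $p_X$ for the density of $X$, and collect the nuisance functions in

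$$
f(v)=p(v)\,\mathbb E[S\mid V=v].
$$

Let $C^t(L)$ be the usual Hölder ball of radius $L$. Its norm controls derivatives up to order $\lceil t\rceil-1$ and the Hölder seminorm of the highest ones. For $s=(s_x,s_z)$, let $\mathcal H^s(L)$ contain the functions $g$ such that $g(\cdot,z)\in C^{s_x}(L)$ for every $z$ and $g(x,\cdot)\in C^{s_z}(L)$ for every $x$.

**Condition 2.1 (Nuisance smoothness).** We have $\|S\|\le L$ and $1/L\le p\le L$. The function $f$ takes values in a known compact convex set $\mathcal K$. Its coordinates are divided into *design coordinates*, which lie in $\mathcal H^\alpha(L)$, and *outcome coordinates*, which lie in $\mathcal H^\beta(L)$. The exponents satisfy $\alpha_x\ge\beta_x>0$ and $\alpha_z\ge\beta_z>0$.

Let $\mathcal F$ be the set of $\mathcal K$-valued functions with these Hölder bounds. Call a known function $\Phi$ *admissible* if, on a neighborhood of $\mathcal K$:

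- it is infinitely differentiable;
- it satisfies Euler's identity $\Phi(y)=\nabla\Phi(y)^\top y$;
- its Hessian block for the outcome coordinates vanishes.

Two admissible functions $\Phi_B$ and $\Phi_b$ define an affine score $B(W;f)\theta+b(W;f)$ through

$$
B(W;f)=\nabla\Phi_B(f(V))^\top S,\qquad b(W;f)=\nabla\Phi_b(f(V))^\top S.
$$

The mean of $B(W;f)$ given $X=x$ is $\bar B(x)=\int\Phi_B(f(x,z))\,dz/p_X(x)$. Define $\bar b$ in the same way.

**Condition 2.2 (Identification).** We have $\bar B\ge1/L$, and the parameter $\theta=-\bar b/\bar B$ lies in $C^\gamma(L)$.

Constants $c,C>0$ depend only on the fixed ingredients of the model and may change between bounds. All bounds hold for sufficiently large $n$.

### 2.2 Treatment effects

Let $T$ be a binary treatment and $Y$ an outcome. Put $\pi(v)=\mathbb P(T=1\mid V=v)$ and $\mu_t(v)=\mathbb E[Y\mid T=t,V=v]$. Under unconfoundedness given $V$, the CATE is

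$$
\tau(x)=\mathbb E[\mu_1(V)-\mu_0(V)\mid X=x].
$$

The contrast $\mu_1-\mu_0$ may vary with $Z$.

**Condition 2.3 (CATE model).** Fix $L\ge4$ and exponents with $\alpha_x\ge\beta_x>0$, $\alpha_z\ge\beta_z>0$ and $\gamma\ge\beta_x$. The class $\mathcal P$ consists of the distributions with $|Y|\le1$ and

$$
p,\pi\in\mathcal H^\alpha(L),\qquad \mu_0,\mu_1\in\mathcal H^\beta(L),\qquad \tau\in C^\gamma(L),\qquad \min\{p,\pi,1-\pi\}\ge1/L.
$$

The other assumptions already make $\tau$ $\beta_x$-smooth, so $\gamma\ge\beta_x$ excludes no case of interest.

To place this model in Section 2.1, take $S=(1-T,\,T,\,(1-T)Y,\,TY)$. The first two coordinates are design coordinates, and $\mathcal K=[L^{-2},L]^2\times[-L,L]^2$. Set

$$
\Phi_B(y)=y_1+y_2,\qquad \Phi_b(y)=-(y_1+y_2)(y_4/y_2-y_3/y_1).
$$

Then $B=1$, $-b$ is the augmented inverse-probability-weighted signal, and $\theta=\tau$. Hölder classes are closed under products, so Conditions 2.1 and 2.2 hold with a larger $L$.

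The residualized slope uses $\Phi_B=y_1y_2/(y_1+y_2)$ and $\Phi_b=(y_2y_3-y_1y_4)/(y_1+y_2)$. A conditional local average treatment effect uses two functions of the CATE form, with the instrument in place of $T$.

## 3. Multiscale Correction and Tuning

### 3.1 The adjustment exponent

For $t_1,t_2\ge0$, define

$$
Q_\gamma(t_1,t_2)=d\min\Big\{\frac{t_1}{\alpha_z},\frac{t_2}{\beta_z}\Big\}
+k\min\Big\{\frac{t_1}{\alpha_x}+\frac{t_2}{\beta_x},\ \frac{t_1}{\alpha_x}+\frac1\gamma,\ \frac{t_2}{\beta_x}+\frac1\gamma\Big\}.
$$

The adjustment exponent and the associated rate are

$$
\kappa(\gamma)=\max_{0\le t\le1}Q_\gamma(t,1-t),\qquad
r_n(\gamma)=\max\big\{n^{-\gamma/(2\gamma+k)},\ n^{-2/(2+\kappa(\gamma))}\big\}. \tag{3.1}
$$

To interpret them, split a bias of size $r$ into a propensity error $r^{t}$ and an outcome error $r^{1-t}$. In the least favorable arrangement, about $n^2r^{Q_\gamma(t,1-t)}$ pairs are informative about the product. Detecting it requires $r^{-2}$ pairs.

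The rate equals the oracle rate exactly when $\kappa(\gamma)\le2+2k/\gamma$. Put $\ell_n=1$ if the maximizer $t$ in (3.1) is unique, and $\ell_n=\log n$ otherwise.

### 3.2 The pilot and the nuisance remainder

Reserve $n_0=\lceil n/\log n\rceil$ observations for a pilot, and index the rest by $1,\dots,n_1$. Set $c_0=\min\{\beta_x,\beta_z,1\}/\{8(k+d)\}$. Lemma A.1 supplies a pilot $\hat f\in\mathcal F$ for which

$$
E_n=\{\|\hat f-f\|_\infty\le n^{-c_0}\}
$$

has probability at least $1-Cn^{-2}$.

For an admissible $\Phi$ and a weight function $w(x)$, the fitted score misses the local moment $\int w\,\Phi(f)\,dv$ by

$$
R_\Phi(w)=\int w(x)\{\Phi(f)-\nabla\Phi(\hat f)^\top f\}(v)\,dv.
$$

Write $\delta=f-\hat f$ and $M=\lceil1/c_0\rceil$. By Euler's identity, the expression in braces is a first-order Taylor remainder. On $E_n$, therefore,

$$
R_\Phi(w)=\sum_{m=2}^M\sum_{\mathbf l}\int w\,c_{\mathbf l}\,\delta_{l_1}\cdots\delta_{l_m}\,dv+O(\|w\|_1/n). \tag{3.2}
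$$

The inner sum runs over monomials of degree $m$. Their coefficients $c_{\mathbf l}(v)$ are bounded and computable from $\hat f$. Each monomial has at most one outcome coordinate, which we list last. Set $s^{(a)}=\alpha$ for $a<m$ and $s^{(m)}=\beta$, so that $\delta_{l_a}\in\mathcal H^{s^{(a)}}(C)$.

### 3.3 Estimating the remainder

For $s\in\{\alpha,\beta\}$ and $j\ge0$, divide the covariate space into cells with sides $2^{-\lfloor j/s_x\rfloor}$ in $x$ and $2^{-\lfloor j/s_z\rfloor}$ in $z$. Let $P_j^s$ be the Lebesgue-orthogonal projection onto cellwise polynomials of degree at most $\lceil\max(\alpha_x,\alpha_z)\rceil$ in each coordinate. Put $\Delta_j^s=P_j^s-P_{j-1}^s$, with $P_{-1}^s=0$, and write $\Delta_j^s(v,v')$ for its kernel.

For levels $\mathbf j=(j_1,\dots,j_m)$, define the block statistic

$$
U_{\mathbf l,\mathbf j}(w)=\frac{(n_1-m)!}{n_1!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}
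\int w(x)c_{\mathbf l}(v)\prod_{a=1}^m\Big\{\Delta_{j_a}^{s^{(a)}}(v,V_{i_a})S_{i_a,l_a}-\Delta_{j_a}^{s^{(a)}}\hat f_{l_a}(v)\Big\}\,dv.
$$

Given the pilot, its mean is $\int w\,c_{\mathbf l}\prod_a\Delta_{j_a}^{s^{(a)}}\delta_{l_a}\,dv$. The weight $w$ localizes the variable of integration, but not the observations. An observation contributes whenever its cell meets the reporting window.

Put $r=r_n(\gamma)$, $J=\log_2(1/r)$ and $|\mathbf j|=\sum_aj_a$. Write $D_s=k/s_x+d/s_z$ and $\epsilon=c_0/D_\beta$. The retained levels are

$$
\mathcal J_2=\big\{\mathbf j:\ n^{-1}r^{-Q_\gamma(\mathbf j/J)/2}\le2^{-|\mathbf j|}\big\},\qquad
\mathcal J_m=\{\mathbf j:\ |\mathbf j|\le(1+\epsilon)J\}\quad(m\ge3).
$$

Thus a pair block is kept when its noise bound is below its size bound. The correction is

$$
\hat R_\Phi(w)=\sum_{m=2}^M\sum_{\mathbf l}\sum_{\mathbf j\in\mathcal J_m}U_{\mathbf l,\mathbf j}(w).
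$$

**Proposition 3.1 (Accuracy of the correction).** Suppose Condition 2.1 holds and $\Phi$ is admissible. Tune the correction with any fixed $\gamma>0$. Let $w$ depend only on the pilot sample, with $\|w\|_1\le C$ and $\|w\|_\infty\le Cr_n(\gamma)^{-k/\gamma}$. On $E_n$, the root mean square of $\hat R_\Phi(w)-R_\Phi(w)$ given the pilot is at most $Cr_n(\gamma)\ell_n$. If $\kappa(\gamma)<2+2k/\gamma$, it is at most $Cr_n(\gamma)n^{-c}$.

## 4. Estimation and Inference

### 4.1 The minimax rate

Estimate a local moment by

$$
\hat\Psi_\Phi(w)=\frac1{n_1}\sum_{i=1}^{n_1}w(X_i)\nabla\Phi(\hat f(V_i))^\top S_i+\hat R_\Phi(w).
$$

For a bandwidth $h$, let $\rho(x)$ list the monomials in $(x-x_0)/h$ of degree below $\gamma$, each multiplied by $\mathbf 1\{\|x-x_0\|_\infty\le h\}$. The constant monomial comes first. Take $h=r_n(\gamma)^{1/\gamma}$ and apply $\hat\Psi$ entrywise:

$$
\hat G_B=\hat\Psi_{\Phi_B}(h^{-k}\rho\rho^\top),\qquad \hat G_b=\hat\Psi_{\Phi_b}(h^{-k}\rho).
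$$

Let $\hat\theta$ be the first entry of $-\hat G_B^{-1}\hat G_b$, clipped to $[-L,L]$. Set it to zero if the inverse does not exist.

**Theorem 4.1 (Minimax rate).**

(a) Uniformly under Conditions 2.1 and 2.2,

$$
\{\mathbb E(\hat\theta-\theta(x_0))^2\}^{1/2}\le C\,r_n(\gamma)\,\ell_n.
$$

(b) For the class in Condition 2.3,

$$
c\,r_n(\gamma)\ \le\ \inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau(x_0)|\ \le\ C\,r_n(\gamma)\,\ell_n,
$$

where the infimum is over all estimators. The lower bound holds even if $V$ is known to be uniform and $\mu_1-\mu_0$ is known to depend only on $X$.

### 4.2 Oracle inference with a corrected equation

For inference, choose $\gamma'<\gamma$ and the smaller bandwidth $h=n^{-1/(2\gamma'+k)}$. We allow two sets of weights $w_i$. Each has a proxy $\hat\omega$ computed from the pilot sample.

*DNN weights.* With order $\nu=\lfloor h^{-k}\rfloor$, the observation of distance rank $j$ from $x_0$ receives weight $\binom{n_1-j}{\nu-1}/\binom{n_1}{\nu}$. The proxy is $\hat\omega(x)=\nu\{1-\hat F(\|x-x_0\|)\}^{\nu-1}$, where $\hat F$ is the empirical distribution function of the pilot distances.

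*Local polynomial weights.* Let $\hat G$ and $\hat G_0$ be the main-sample and pilot averages of $h^{-k}\rho\rho^\top$. With $\mathbf e_1$ the first unit vector, set $w_i=\mathbf e_1^\top\hat G^{-1}\rho(X_i)/(n_1h^k)$ and $\hat\omega=h^{-k}\mathbf e_1^\top\hat G_0^{-1}\rho$.

Tune the correction with $\gamma'$ and define

$$
\hat B=\sum_iw_iB(W_i;\hat f)+\hat R_{\Phi_B}(\hat\omega),\qquad
\hat b=\sum_iw_ib(W_i;\hat f)+\hat R_{\Phi_b}(\hat\omega),\qquad
\tilde\theta=-\hat b/\hat B.
$$

The oracle estimator $\theta^{\rm or}$ uses the same weights, the true $f$ and no correction. Write $N=(\sum_iw_i^2)^{-1}$ for the effective sample size. The oracle and fitted scores are $\psi_0=B(W;f)\theta(x_0)+b(W;f)$ and $\hat\psi_i=B(W_i;\hat f)\tilde\theta+b(W_i;\hat f)$.

**Theorem 4.2 (Oracle inference).** Fix a distribution satisfying Conditions 2.1 and 2.2. Suppose $\bar B$ and $\bar b$ are $\gamma$-Hölder, which is automatic for CATE. Suppose $\Sigma(x)=\operatorname{Var}(\psi_0\mid X=x)$ is continuous and positive at $x_0$. Let $\gamma'\in(0,\gamma)$, with $\gamma'<1$ for DNN weights, satisfy

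$$
\kappa(\gamma')<2+2k/\gamma'. \tag{4.1}
$$

Then $N\asymp n^{2\gamma'/(2\gamma'+k)}$ with probability tending to one, and

$$
\sqrt N(\tilde\theta-\theta^{\rm or})\to_{\mathbb P}0,\qquad
\sqrt N\{\tilde\theta-\theta(x_0)\}\to_d\mathcal N\big(0,\ \Sigma(x_0)/\bar B(x_0)^2\big).
$$

Moreover, $\hat B\to_{\mathbb P}\bar B(x_0)$ and $N\sum_iw_i^2\hat\psi_i^2\to_{\mathbb P}\Sigma(x_0)$. For DNN weights, the frozen-score jackknife of Juergens (2026), which recomputes the weights after each deletion while holding the $\hat\psi_i$ fixed, also estimates $\Sigma(x_0)$ consistently.

The correction therefore needs no variance calculation of its own. From (3.1), $\kappa(\gamma')\le\kappa(\gamma)+k/\gamma'-k/\gamma$. Hence (4.1) holds for every $\gamma'<\gamma$ whenever the oracle rate is attainable.

## 5. Explicit Thresholds and Distant Observations

### 5.1 Common and isotropic smoothness

**Corollary 5.1 (Explicit rates).** Suppose Condition 2.3 holds.

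(a) If $\alpha=\beta=(s_x,s_z)$, then $\ell_n=1$ and the minimax rate is

$$
n^{-\gamma/(2\gamma+k)}+n^{-1/\left\{1+\frac{d}{4s_z}+\frac{k}{4s_x}+\frac{k}{2\max(\gamma,\,2s_x)}\right\}}. \tag{5.1}
$$

When $s_x=s_z=\gamma=s$, this is (1.1), and it equals the oracle rate exactly when $d\le4s+2k$.

(b) Suppose both exponents are isotropic, and write $\alpha\ge\beta$ for their scalar values. Then

$$
\kappa(\gamma)=
\begin{cases}
\dfrac{d+k}{\alpha+\beta}+\dfrac k\gamma, & \gamma\ge\alpha+\beta,\\[2ex]
\max\Big\{\dfrac{d+2k}{\alpha+\beta},\ \dfrac k\gamma+\dfrac{d+k}{\alpha}\Big(1-\dfrac\beta\gamma\Big)\Big\}, & \gamma<\alpha+\beta.
\end{cases}
$$

Here $\ell_n=1$ unless both $\gamma<\alpha+\beta$ and $(d+k)\beta=k\alpha$.

The first line in (b) is the direct analogue of the formula of Kennedy et al. (2024). The second line contains two further regimes. In one, both members of the least favorable pairs range over a wider window than the reporting window. In the other, only one member does. When $d=0$ both regimes are hidden by the oracle term, which explains their absence from the earlier theory.

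In case (a) with $\gamma\le2s_x$, the exponent $\kappa(\gamma')$ is the same for all $\gamma'\le\gamma$. Narrowing the reporting window then adds nothing to the cost of adjustment. Under the variance assumption of Theorem 4.2, the local polynomial intervals can therefore have a length exponent arbitrarily close to the minimax exponent, for every $d$. The same holds for DNN when $\gamma\le1$.

### 5.2 What the gain requires

**Proposition 5.2 (Restricted information).** In Condition 2.3, let $\alpha=\beta=(s_x,s_z)$ and $s_x\le\gamma<2s_x$.

(a) Let $d>4s_z$, and let $H_n$ be deterministic with $nH_n^k\to\infty$. An estimator that sees $(T_i,Y_i)$ only when $\|X_i-x_0\|\le H_n$ has maximal risk at least $c(nH_n^k)^{-4s_z/(4s_z+d)}$.

(b) Replace $p\in\mathcal H^\alpha(L)$ by $p\le L$. The minimax risk is then at least $cn^{-2/(2+\kappa_0)}$, where

$$
\kappa_0=\frac d{2s_z}+\frac k{2s_x}+\frac k\gamma>\kappa(\gamma).
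$$

Taking $H_n$ of the order of the oracle bandwidth in (a) gives the second row of Table 1. Part (b) gives the third. The first row compares the nuisance product $n^{-2s/(2s+k+d)}$ with $n^{-s/(2s+k)}$.

**Remark 5.1 (When pairs suffice).** In Corollary 5.1(a), the strict oracle condition $\kappa(\gamma)<2+2k/\gamma$ implies $3/(2+D_s)>\gamma/(2\gamma+k)$. Suppose a pilot in $\mathcal F$ has the usual uniform error $n^{-1/(2+D_s)}$, up to logarithms. The cubic Taylor remainder is then negligible, and one can take $M=2$.

## 6. Conclusion

A conditional comparison and its bias correction have different natural windows. The comparison must stay close to the reporting point. The correction can use any region over which the nuisance errors persist, provided the covariate density is also smooth. With common smoothness $s$, this doubles the number of adjustment coordinates compatible with the oracle rate, relative to the product-rate condition, and no estimator allows more.

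The upper bound does not give a sharp rate when the outcome regressions are smoother than the propensity or the density. It also uses known exponents, and the factor $\log n$ remains unresolved when the maximizer in (3.1) is not unique. We have not studied the finite-sample performance of the correction.

## Appendix A. Technical Lemmas

### A.1 Pilot and projections

**Lemma A.1.** Suppose Condition 2.1 holds.

(i) There is a pilot $\hat f\in\mathcal F$ with $\mathbb P(E_n^c)\le Cn^{-2}$.

(ii) For $s\in\{\alpha,\beta\}$ and $g\in\mathcal H^s(C)$, we have $g=\sum_j\Delta_j^sg$ uniformly, and $\|\Delta_j^sg\|_\infty\le C\min\{2^{-j},\|g\|_\infty\}$. Also,

$$
|\Delta_j^s(v,v')|\le C2^{jD_s}\,\mathbf 1\{\|x-x'\|\le C2^{-j/s_x},\ \|z-z'\|\le C2^{-j/s_z}\}. \tag{A.1}
$$

*Proof.* (i) Partition the covariate space into equal cubes of volume of order $n^{-1/4}$. On a cube $\mathcal Q$, let $\bar f$ be the pilot average of $S\,\mathbf 1\{V\in\mathcal Q\}/|\mathcal Q|$. Its bias is $O(n^{-2c_0})$ uniformly. Its summands are bounded by $Cn^{1/4}$. Hoeffding's inequality and a union bound show that its stochastic error is uniformly at most $n^{-1/8}\le n^{-2c_0}$, except with probability $Cn^{-2}$.

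The class $\mathcal F$ is bounded and equicontinuous, so it contains a finite $n^{-1}$-net in the uniform norm. Let $\hat f$ be the net element closest to $\bar f$. Then $\|\hat f-f\|_\infty\le2\|\bar f-f\|_\infty+n^{-1}$.

(ii) The kernel of $P_j^s$ vanishes across cells and is bounded by a constant divided by the cell volume. This gives (A.1) and uniform boundedness on $L^\infty$. The projection factors as $P^xP^z$, with the factors acting on $x$ and $z$. Taylor's theorem in each block of variables gives

$$
\|g-P_j^sg\|_\infty\le\|g-P^xg\|_\infty+C\|g-P^zg\|_\infty\le C2^{-j}.
$$

The remaining claims follow. ∎

### A.2 Variance of a block

Fix a monomial of degree $m$. For $t\in[0,\infty)^m$, put $u_a=t_a/s_x^{(a)}$ and $e_a=t_a/s_z^{(a)}$. For nonempty $I\subset\{1,\dots,m\}$, define

$$
Q_I(t)=d\Big(\sum_{a\in I}e_a-\max_{a\in I}e_a\Big)+k\Big\{\sum_{a\in I}u_a-\Big(\max_{a\in I}u_a-\frac1\gamma\Big)_+\Big\}.
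$$

When $m=2$ and $I=\{1,2\}$, this equals $Q_\gamma(t)$.

**Lemma A.2 (Block variance).** In the setting of Proposition 3.1, on $E_n$ and given the pilot,

$$
\operatorname{sd}\{U_{\mathbf l,\mathbf j}(w)\}\le C\sum_{I\ne\varnothing}n^{-|I|/2}\;r^{-Q_I(\mathbf j/J)/2}\;n^{-c_0(m-|I|)}. \tag{A.2}
$$

*Proof.* Abbreviate $\Delta_a=\Delta_{j_a}^{s^{(a)}}$ and take $t=\mathbf j/J$. Write each factor in $U_{\mathbf l,\mathbf j}$ as its mean $\Delta_a\delta_{l_a}(v)$ plus a centered variable. Expanding the product gives one completely degenerate $U$-statistic of order $q=|I|$ for each nonempty $I$. Its kernel is obtained by centering, in every argument, the function

$$
\Xi_I=\int w\,c_{\mathbf l}\prod_{a\notin I}\Delta_a\delta_{l_a}(v)\prod_{a\in I}\Delta_a(v,V_a)S_{a,l_a}\,dv.
$$

Centering is an orthogonal projection, and only tuples with the same index set are correlated. The variance of this $U$-statistic is therefore at most $Cn^{-q}\,\mathbb E\Xi_I^2$.

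By independence, boundedness of $S$ and Lemma A.1,

$$
\mathbb E\Xi_I^2\le Cn^{-2c_0(m-q)}\iint|w(x)w(x')|\prod_{a\in I}\mathbb E|\Delta_a(v,V)\Delta_a(v',V)|\,dv\,dv'.
$$

Since $p\le L$, (A.1) bounds the expectation with index $a$ by

$$
Cr^{-ku_a-de_a}\,\mathbf 1\{\|x-x'\|\le Cr^{u_a},\ \|z-z'\|\le Cr^{e_a}\}.
$$

Integrating the product of indicators over $(z,z')$ contributes at most $Cr^{d\max_Ie_a}$. Integrating over $(x,x')$ against the weights contributes at most

$$
\|w\|_1\min\{\|w\|_1,\ C\|w\|_\infty r^{k\max_Iu_a}\}\le Cr^{k(\max_Iu_a-1/\gamma)_+}.
$$

Multiplying these bounds gives (A.2). ∎

**Lemma A.3 (Pairs determine the exponent).** If $|I|=1$, then $Q_I(t)\le k/\gamma$. If $|I|=q\ge2$ and $\sum_at_a\le1+\epsilon$, then $Q_I(t)\le q\kappa(\gamma)/2+c_0$.

*Proof.* The first claim is immediate. The function $Q_I$ is nondecreasing in each $e_a$ and $u_a$, with slopes at most $d$ and $k$. Replacing $t$ by $t/(1+\epsilon)$ thus changes it by at most $\epsilon D_\beta=c_0$, so assume $\sum_at_a\le1$. By monotonicity, we may also assume that exactly one member of $I$ carries the exponent $\beta$.

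Let $t''$ be the value of $t$ at that member. Let $t'$ be the largest of the other $q-1$ values, and let $\zeta$ be the sum of the remaining $q-2$. Then

$$
\zeta\le\frac{q-2}{q-1}\le\frac{q-2}2,\qquad Q_I(t)\le Q_\gamma(t',t'')+D_\alpha\zeta.
$$

Because $\alpha\ge\beta$ coordinatewise, adding $\zeta/2$ to both arguments raises $Q_\gamma$ by at least $D_\alpha\zeta/2$. The new arguments sum to at most one, so $Q_\gamma(t',t'')\le\kappa-D_\alpha\zeta/2$. Also $\kappa\ge Q_\gamma(\tfrac12,\tfrac12)\ge D_\alpha/2$. Hence

$$
Q_I(t)\le\kappa+D_\alpha\zeta/2\le\kappa(1+\zeta)\le q\kappa/2. \qquad ∎
$$

### A.3 Local weights

**Lemma A.4.** Consider either set of weights in Section 4.2. With probability tending to one,

$$
\sum_iw_i=1,\quad \sum_i|w_i|\le C,\quad N\asymp nh^k,\quad N\max_i|w_i|\le C,\quad \|\hat\omega\|_1\le C,\quad \|\hat\omega\|_\infty\le Ch^{-k}.
$$

For each $t>0$, $\sum_i|w_i|\,\|X_i-x_0\|^t=O_{\mathbb P}(h^t)$. For every bounded function $\varphi$ that depends on the data only through the pilot,

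$$
\sum_iw_i\varphi(X_i)-\int\hat\omega\varphi p_X\,dx=O_{\mathbb P}\Big(\|\varphi\|_\infty\sqrt{\frac{\log n}{nh^k}}\Big). \tag{A.3}
$$

*Proof.* For local polynomials, $G=h^{-k}\int\rho\rho^\top p_X$ has eigenvalues bounded above and away from zero. By Chebyshev's inequality, $\hat G-G$ and $\hat G_0-G$ are $O_{\mathbb P}(\{\log n/(nh^k)\}^{1/2})$. The centered sample average of $h^{-k}\rho\varphi$ obeys the same bound times $\|\varphi\|_\infty$. The window contains of order $nh^k$ observations. These facts give all the claims, with the upper bound on $N$ following from Cauchy–Schwarz and $\sum_iw_i=1$.

For DNN, Juergens (2026, Lemma A.1) gives $\max_iw_i=\nu/n_1$, $N\sim2n_1/\nu$ and $\mathbb E\sum_iw_i\|X_i-x_0\|^t=O(\nu^{-t/k})$. The sum $\sum_iw_i\varphi(X_i)$ is a $U$-statistic of order $\nu$, so its variance is at most $(\nu/n_1)\|\varphi\|_\infty^2$. Its mean is $\int\omega\varphi p_X$, where $\omega$ is $\hat\omega$ with the true distance distribution in place of $\hat F$.

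Apply the probability transform, so that $\hat F$ becomes a uniform empirical distribution function. For $u\in[0,1]$,

$$
|(1-\hat F(u))^{\nu-1}-(1-u)^{\nu-1}|\le\nu|\hat F(u)-u|\,e^{-(\nu-2)u/2}+\mathbf 1\{\hat F(u)<u/2\}.
$$

The right side has mean at most $\nu\sqrt{u/n_0}\,e^{-(\nu-2)u/2}+e^{-n_0u/8}$. Integration gives $\mathbb E\int|\hat\omega-\omega|p_X\le C\sqrt{\nu/n_0}$, which proves (A.3). Since $\int\omega p_X=1$ and $p_X\ge1/L$, it also bounds $\|\hat\omega\|_1$. Finally, $\hat\omega\le\nu$. ∎

### A.4 Sparse mixtures

Let $\lambda$ be a finite family of independent uniform signs. Write $\sigma=2T-1$, and let $Y\in\{-1,1\}$. For $\eta=\pm1$, consider the density

$$
p_\lambda(v)\{1+\sigma a_\lambda(v)\}\big[1+\eta y\{g_\lambda(v)-\sigma A_1A_2K(x)\}\big] \tag{A.4}
$$

with respect to Lebesgue measure in $v$ and the uniform law in $(\sigma,y)$. Here $p_\lambda$ is a probability density with values in $[1/2,3/2]$, and $0\le K\le1$. For a constant $C_0\ge1$, we require $|a_\lambda|\le C_0A_1\le1/4$ and $|g_\lambda|\le C_0A_2\le1/4$.

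Draw $\lambda$ once and then draw $n$ observations. Reveal every $V_i$, and reveal $(T_i,Y_i)$ when $V_i$ lies in a fixed set $\mathcal O$. Let $\bar P_\eta$ be the law of the revealed data.

**Lemma A.5 (Mixture comparison).** Assume the following.

1. Reversing some fixed subfamily of signs negates $a_\lambda$ and $g_\lambda$ and preserves $p_\lambda$.
2. At every $v$, $\mathbb E_\lambda[p_\lambda a_\lambda g_\lambda]=A_1A_2K\,\mathbb E_\lambda p_\lambda$.
3. On $\{K=0\}$, reversing some fixed, possibly empty, subfamily negates $g_\lambda$ and preserves $a_\lambda$ and $p_\lambda$.
4. The density at $v$ involves only a deterministic set $\mathcal S(v)$ of signs. For every $v$, the set of $v'\in\mathcal O$ with $\mathcal S(v)\cap\mathcal S(v')\ne\varnothing$ has volume at most $\mathsf v$.

Let $\mathsf v_0$ be the volume of $\mathcal O\cap\{K\ne0\}$. If $n\mathsf v$ is below a sufficiently small constant, the squared Hellinger distance between $\bar P_+$ and $\bar P_-$ is at most $C(A_1A_2)^2n^2\mathsf v_0\mathsf v$.

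*Proof.* The covariates have the same joint law under both hypotheses, so we condition on them. Link two points of $\mathcal O$ when their densities share a sign. In our applications, either $\mathcal O$ is the whole space or $p_\lambda\equiv1$, and we prove and use the lemma in these two cases only. The conditional law of the responses then factors over connected components.

For a component with $m$ points, let $F_\eta$ be the $\lambda$-average of the product of its $m$ factors (A.4). Its conditional response density is $F_\eta/\mathbb E_\lambda\prod_ip_\lambda(V_i)$.

If $m=1$, the part of $F_\eta$ that depends on $\eta$ is

$$
\eta y\,\mathbb E_\lambda\big[p_\lambda(1+\sigma a_\lambda)(g_\lambda-\sigma A_1A_2K)\big].
$$

It vanishes by assumptions 1 and 2. If the component lies in $\{K=0\}$, assumption 3 gives $F_+=F_-$.

For any other component, expand the product into $6^m$ terms. A term that is odd in $\eta$ either contains a factor $A_1A_2K$ or has an odd number of factors $g_\lambda$. In the second case, assumption 1 makes its mean zero unless it also contains a factor $a_\lambda$. Hence $|F_+-F_-|\le C^mA_1A_2$. Both $F_\pm$ and the normalizer are at least $c^m$. The squared Hellinger distance for this component is therefore at most $C^m(A_1A_2)^2$.

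Every such component contains a spanning tree rooted in $\{K\ne0\}$. There are $\binom nm m^{m-1}\le(en)^m$ rooted labeled trees on $m$ of the observations. Given $\lambda$, integration from the leaves shows that each occurs with probability at most $(3/2)^m\mathsf v_0\mathsf v^{m-1}$. Squared Hellinger distance is subadditive over products. Averaging over the covariates bounds it by

$$
(A_1A_2)^2\,n\mathsf v_0\sum_{m\ge2}C^m(n\mathsf v)^{m-1}.
$$

This proves the claim when $n\mathsf v$ is small. ∎

## Appendix B. Proofs of the Results

### B.1 Accuracy of the correction

*Proof of Proposition 3.1.* Write $\kappa=\kappa(\gamma)$. By (3.1),

$$
n^{-1/2}\le r\le n^{-c},\qquad n^{-1}r^{-k/\gamma}\le r^2,\qquad \varrho:=n^{-1}r^{-1-\kappa/2}\le1. \tag{B.1}
$$

The Taylor error in (3.2) is $O(1/n)$. By Lemma A.1, each integral in (3.2) is the absolutely convergent sum of the block means, and block $\mathbf j$ has mean at most $C2^{-|\mathbf j|}$ in absolute value. Each $\mathcal J_m$ has $O(\log^mn)$ elements.

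*Degrees $m\ge3$.* The omitted blocks sum to $O(J^{m-1}r^{1+\epsilon})$. For a retained block, apply Lemma A.3 and (B.1) to each term of (A.2). The bounds for $|I|=1$, $|I|=2$ and $|I|\ge3$ are, respectively,

$$
Crn^{-c_0},\qquad Cr^{1-c_0/2}n^{-c_0},\qquad Cr^{3/2-c_0/2}.
$$

Each is $O(rn^{-c})$. The same holds for their sum over blocks, with a smaller $c$.

*Degree $m=2$.* The terms of (A.2) with $|I|=1$ again total $O(rn^{-c})$. By the definition of $\mathcal J_2$, the remaining noise and the omitted means total at most a constant times

$$
\sum_{\mathbf j}\min\big\{2^{-|\mathbf j|},\ n^{-1}r^{-Q_\gamma(\mathbf j/J)/2}\big\}
=r\sum_{\mathbf j}\min\big\{2^{J-|\mathbf j|},\ \varrho\,2^{J\{Q_\gamma(\mathbf j/J)-\kappa\}/2}\big\}. \tag{B.2}
$$

On the nonnegative quadrant, put

$$
\phi(t)=\min\{1-t_1-t_2,\ (Q_\gamma(t)-\kappa)/2\}.
$$

This is a minimum of finitely many affine functions. Since $Q_\gamma$ increases strictly in direction $(1,1)$, we have $\phi\le0$. Its zero set $\mathcal T$ consists of the points $(t,1-t)$ that attain the maximum in (3.1).

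The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Thus $\phi(t)\le-c\operatorname{dist}(t,\mathcal T)$, and (B.2) is at most

$$
r\sum_{\mathbf j}2^{-c\operatorname{dist}(\mathbf j,\,J\mathcal T)}.
$$

The sum is $O(1)$ if $\mathcal T$ is a point and $O(J)$ if it is a segment. This proves the first bound.

If $\kappa<2+2k/\gamma$, then $\varrho\le n^{-c}$. Split (B.2) at $|\mathbf j|=(1+\epsilon')J$. Above the split, the first entry of the minimum gives $O(Jr^{1+\epsilon'})$. Below it, $Q_\gamma\le\kappa+\epsilon'D_\beta$, so the second entry gives $O(J^2\varrho\,r^{1-\epsilon'D_\beta/2})$. A small fixed $\epsilon'>0$ proves the second bound. ∎

### B.2 The upper bound

*Proof of Theorem 4.1(a).* Each entry $w$ of $h^{-k}\rho$ or $h^{-k}\rho\rho^\top$ meets the conditions of Proposition 3.1. Given the pilot, the sample average in $\hat\Psi_\Phi(w)$ has mean $\int w\Phi(f)-R_\Phi(w)$. Its variance is at most $C/(nh^k)\le Cr^2$. On $E_n$, the statistics $\hat G_B$ and $\hat G_b$ are therefore within $Cr\ell_n$, in conditional root mean square, of

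$$
G_B=h^{-k}\int\rho\rho^\top\bar Bp_X\,dx,\qquad G_b=-h^{-k}\int\rho\,\theta\,\bar Bp_X\,dx.
$$

The eigenvalues of $G_B$ are bounded away from zero. Taylor expansion of $\theta$ shows that the first entry of $-G_B^{-1}G_b$ is $\theta(x_0)+O(h^\gamma)$. Consequently

$$
|\hat\theta-\theta(x_0)|\le C\{\|\hat G_B-G_B\|+\|\hat G_b-G_b\|+h^\gamma\}.
$$

This follows from perturbation of the inverse when $\|\hat G_B-G_B\|$ is small, and from clipping otherwise. Since $h^\gamma=r$ and $\mathbb P(E_n^c)\le Cn^{-2}$, part (a) follows. Section 2.2 then gives the upper bound in (b). ∎

### B.3 The lower bound

*Proof of the lower bound in Theorem 4.1(b).* Take $p=1$ and $Y\in\{-1,1\}$. Fix a smooth function $K_0$ supported in $[-1,1]^k$, with $0\le K_0\le1$ and $K_0(0)=1$.

*Oracle term.* Let $\pi=1/2$, $\mu_0=0$ and $\mu_1=\pm c_1h^\gamma K_0((x-x_0)/h)$, with $h=n^{-1/(2\gamma+k)}$. For small $c_1$, both laws lie in $\mathcal P$, since $\gamma\ge\beta_x$. The squared Hellinger distance between the samples is at most $Cc_1^2nh^{2\gamma+k}=Cc_1^2$. The two-point inequality gives risk at least $ch^\gamma$.

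*Adjustment term.* It remains to treat $\kappa>2+2k/\gamma$. Let $t$ maximize (3.1). Then $0<t<1$, since $Q_\gamma\le k/\gamma$ at both endpoints. Put $r=n^{-2/(2+\kappa)}$, $u_1=t/\alpha_x$ and $u_2=(1-t)/\beta_x$. Choose amplitudes $A_1=c_1r^t$ and $A_2=c_1r^{1-t}$, and scales

$$
h_x=r^{\min(u_1,u_2)},\qquad h_z=r^{\min\{t/\alpha_z,\,(1-t)/\beta_z\}},\qquad H=r^{\min\{\max(u_1,u_2),\,1/\gamma\}}.
$$

These satisfy $H^kh_x^kh_z^d=r^\kappa$.

Let $\xi$ be smooth and supported in $[-1,1]^{k+d}$, with $\sum_{\iota\in\mathbb Z^{k+d}}\xi(\cdot-\iota)^2\equiv1$. It is obtained by normalizing a bump that is positive on $[-1/2,1/2]^{k+d}$. Set

$$
\Lambda(v)=\sum_\iota\lambda_\iota\,\xi\big((x/h_x,\ z/h_z)-\iota\big),\qquad K(x)=K_0((x-x_0)/H).
$$

Then $\Lambda$ is bounded and $\mathbb E_\lambda\Lambda^2\equiv1$. In (A.4), take $p_\lambda=1$ and

$$
(a_\lambda,g_\lambda)=
\begin{cases}
(A_1\Lambda,\ A_2K\Lambda), & u_2\ge u_1,\\
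(A_1K\Lambda,\ A_2\Lambda), & u_2<u_1.
\end{cases}
$$

The resulting functions are

$$
\pi=\frac{1+a_\lambda}2,\qquad \mu_1=\eta(g_\lambda-A_1A_2K),\qquad \mu_0=\eta(g_\lambda+A_1A_2K),\qquad \tau=-2\eta A_1A_2K.
$$

We check membership in $\mathcal P$. The function $a_\lambda$ varies on scales at least $r^{t/\alpha_x}$ in $x$ and $r^{t/\alpha_z}$ in $z$, so $a_\lambda\in\mathcal H^\alpha(Cc_1)$. In the same way, $g_\lambda\in\mathcal H^\beta(Cc_1)$. Since $H\ge r^{1/\gamma}$, we have $A_1A_2K\in C^\gamma(Cc_1^2)$, which also bounds its $\beta_x$-Hölder norm. Every law therefore lies in $\mathcal P$ when $c_1$ is small.

Apply Lemma A.5 with $\mathcal O$ the whole space. Reversing all signs verifies assumption 1, and $\mathbb E_\lambda\Lambda^2=1$ verifies assumption 2. For assumption 3, reverse no signs if $u_2\ge u_1$ and all signs otherwise. We may take $\mathsf v=Ch_x^kh_z^d$, and $\mathsf v_0\le CH^k$. Because $n^2r^{2+\kappa}=1$ and $r$ is polynomially larger than the oracle rate,

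$$
n\mathsf v=\frac{C}{nr^2H^k}\le\frac C{nr^{2+k/\gamma}}\to0.
$$

The squared Hellinger distance is at most $Cc_1^4r^2n^2r^\kappa=Cc_1^4$. For small $c_1$, the total variation distance is at most $1/2$. The two mixtures have $\tau(x_0)=\mp2c_1^2r$, so every estimator has maximal risk at least $c_1^2r$. ∎

### B.4 Pointwise inference

*Proof of Theorem 4.2.* By (4.1), $r_n(\gamma')=h^{\gamma'}=(nh^k)^{-1/2}$. Lemma A.4 shows that $\hat\omega$ meets the conditions of Proposition 3.1 with probability tending to one.

Hold the pilot fixed. Put $\Delta B=B(W;f)-B(W;\hat f)$ and $\varphi(x)=\mathbb E[\Delta B\mid X=x]$. On $E_n$, both are bounded by $Cn^{-c_0}$. Also $\int\hat\omega\varphi p_X=R_{\Phi_B}(\hat\omega)$. Hence

$$
\begin{aligned}
\hat B-\sum_iw_iB(W_i;f)={}&-\sum_iw_i\{\Delta B_i-\varphi(X_i)\}-\Big\{\sum_iw_i\varphi(X_i)-\int\hat\omega\varphi p_X\Big\}\\
&+\{\hat R_{\Phi_B}(\hat\omega)-R_{\Phi_B}(\hat\omega)\}.
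\end{aligned}
$$

Given the pilot and all $X_i$, the first term is centered with variance at most $Cn^{-2c_0}/N$. The second is $o_{\mathbb P}(N^{-1/2})$ by (A.3), and so is the third by Proposition 3.1. The same argument applies to $\hat b$.

Lemma A.4 and a conditional variance bound give $\sum_iw_iB(W_i;f)\to_{\mathbb P}\bar B(x_0)>0$. This proves consistency of $\hat B$ and equivalence to the oracle.

The conditional mean $\bar\psi(x)=\bar B(x)\theta(x_0)+\bar b(x)$ is $\gamma$-Hölder and vanishes at $x_0$. Thus $\sum_iw_i\bar\psi(X_i)$ is $O_{\mathbb P}(h^\gamma)$ for local polynomials, by polynomial reproduction, and $O_{\mathbb P}(h^{\min(\gamma,1)})$ for DNN. Both are $o_{\mathbb P}(N^{-1/2})$.

Given the $X_i$, the variables $\sqrt Nw_i\{\psi_0(W_i)-\bar\psi(X_i)\}$ are independent, centered and uniformly $O_{\mathbb P}(N^{-1/2})$. Their total variance is $N\sum_iw_i^2\Sigma(X_i)$. It tends to $\Sigma(x_0)$ in probability by continuity and Lemma A.4. The conditional Lindeberg theorem gives the normal limit.

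The scores are bounded and $\max_i|\hat\psi_i-\psi_0(W_i)|\to_{\mathbb P}0$. The statistic $N\sum_iw_i^2\psi_0(W_i)^2$ has conditional mean tending to $\Sigma(x_0)$ and conditional variance $O_{\mathbb P}(1/N)$. This proves consistency of the squared-weight estimator.

For DNN, write $\mathsf J(z)$ for $N$ times the delete-one jackknife variance of $\sum_iw_iz_i$. We use two results of Juergens (2026).

- His Proposition B.1 gives $\mathsf J(\psi_0)\to_{\mathbb P}\Sigma(x_0)$. It assumes continuous distances with two-sided small-ball bounds, Hölder coefficient means, a nonzero Jacobian, undersmoothing, bounded moments of some order above two, and a continuous positive conditional variance. All of these hold here.
- His Lemma A.4 gives $\mathsf J(e)\le C\sum_iw_ie_i^2$ and $|\mathsf J(z+e)-\mathsf J(z)|\le2\{\mathsf J(z)\mathsf J(e)\}^{1/2}+\mathsf J(e)$ for all arrays $z$ and $e$.

Taking $z=\psi_0$ and $e=\hat\psi-\psi_0$ completes the proof. ∎

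### B.5 Thresholds and restricted information

*Proof of Corollary 5.1.* In (a), $Q_\gamma(t,1-t)$ is symmetric about $1/2$. For $t\le1/2$, it equals

$$
\frac{td}{s_z}+k\min\Big\{\frac1{s_x},\ \frac t{s_x}+\frac1\gamma\Big\},
$$

which is strictly increasing. The unique maximizer is $1/2$, and substitution gives (5.1).

In (b), put $u_1=t/\alpha$ and $u_2=(1-t)/\beta$. The objective is

$$
(d+k)\min(u_1,u_2)+k\min\{\max(u_1,u_2),1/\gamma\}.
$$

It decreases strictly for $t>\alpha/(\alpha+\beta)$. It increases strictly for $t<\min\{\alpha/(\alpha+\beta),\,1-\beta/\gamma\}$. An interval remains between these ranges exactly when $\gamma<\alpha+\beta$. On that interval the slope is $(d+k)/\alpha-k/\beta$. Evaluating at its endpoints proves the claim. ∎

*Proof of Proposition 5.2.* (a) Put $N_H=nH_n^k$. Use the construction of Section B.3 with $t=1/2$ and $r=N_H^{-4s_z/(4s_z+d)}$. Let $\mathcal O=\{v:\|x-x_0\|\le H_n\}$. The design is uniform, $\mathsf v_0\le CH_n^k$, and we may take $\mathsf v=CH_n^kr^{d/(2s_z)}$.

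Since $N_H^2r^{2+d/(2s_z)}=1$ and $d>4s_z$, we have $n\mathsf v=C/(N_Hr^2)\to0$. Lemma A.5 bounds the squared Hellinger distance by $Cc_1^4$. The risk is therefore at least $cr$.

(b) If $\kappa_0\le2+2k/\gamma$, the oracle lower bound suffices. Otherwise put $r=n^{-2/(2+\kappa_0)}$ and

$$
A_1=A_2=c_1\sqrt r,\qquad h_x=r^{1/(2s_x)},\qquad h_z=r^{1/(2s_z)},\qquad H=r^{1/\gamma}\le h_x.
$$

Define $\Lambda$ and $K$ as before. We now use the design to confine the nuisance bias to the reporting window.

Partition $[0,1]^d$ into equal cubes $\mathcal Q$ with side of order $h_z$. Let $\mathcal Q'$ be the cube two steps from $\mathcal Q$ in the first coordinate, counted cyclically. Let $\chi_{\mathcal Q}$ be a rescaled smooth bump that equals one on $\{\|x-x_0\|_\infty\le h_x\}\times\mathcal Q$ and vanishes outside the concentric box with doubled sides. With further independent signs $\lambda'_{\mathcal Q}$, set

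$$
\chi(v)=\sum_{\mathcal Q}\lambda'_{\mathcal Q}\chi_{\mathcal Q}(v),\qquad
\chi'(z)=\sum_{\mathcal Q}\lambda'_{\mathcal Q}\{\mathbf 1_{\mathcal Q}(z)-\mathbf 1_{\mathcal Q'}(z)\}.
$$

Then $|\chi'|\le2$ and $\int\chi'\,dz=0$. Since $\chi_{\mathcal Q}$ vanishes for $z\in\mathcal Q'$, we also have $\mathbb E[\chi\chi']=1$ on $\{K\ne0\}$. In (A.4), take

$$
p_\lambda=1+K\chi'/4,\qquad a_\lambda=A_1\Lambda,\qquad g_\lambda=4A_2\Lambda\chi.
$$

The propensity, regressions and effect obey their Hölder bounds as in Section B.3. The contrast $\mu_1-\mu_0$ does not depend on $z$, so $\tau=-2\eta A_1A_2K$ under every one of these designs.

Apply Lemma A.5 with $\mathcal O$ the whole space. Reversing the signs in $\Lambda$ verifies assumption 1, and reversing the $\lambda'_{\mathcal Q}$ verifies assumption 3. Assumption 2 holds because $\mathbb Ep_\lambda=1$ and

$$
\mathbb E[p_\lambda a_\lambda g_\lambda]=4A_1A_2\,\mathbb E[\Lambda^2]\,\mathbb E[p_\lambda\chi]=A_1A_2K.
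$$

Each point involves a bounded number of signs, and each sign affects a set of volume $O(h_x^kh_z^d)$. So we may take $\mathsf v=Ch_x^kh_z^d$, and $\mathsf v_0\le CH^k$. Now $H^kh_x^kh_z^d=r^{\kappa_0}$ and $n\mathsf v=C/(nr^{2+k/\gamma})\to0$. The squared Hellinger distance is at most $Cc_1^4$, and the risk is at least $cr$. ∎
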